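# Stable Game Solving via Initial Regret Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive CFR+ (PCFR+) is a leading solver for two-player zero-sum imperfect-information games, but its general guarantee is only $O(1/\sqrt T)$, and it has none under alternating updates. Initial regret reduction (IRR) speeds it up in practice by shrinking the first positive regret, which dominated actions can inflate. We ask whether the scale of that one vector can change how PCFR+ converges, and we find that inflation is enough to repair the solver. Every game admits one initial bias per information set from which otherwise unmodified PCFR+, with simultaneous updates, has $O(1/T)$ average exploitability and vanishing last-iterate exploitability. In matrix games this also holds with alternation, and the bias can be produced by appending one strictly dominated action per player. These biases come from a fixed-point argument. We also give an explicit rule that adds bias only finitely many times and attains the same guarantees in every game, under either update schedule.

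## 1 Introduction

Counterfactual regret minimization (CFR) solves a game by placing a regret minimizer at each information set (Zinkevich et al., 2007). Its predictive variant PCFR+ (Farina et al., 2021) is often very fast, but it can become unstable when an accumulated regret approaches zero (Farina et al., 2023). Existing remedies with an $O(1/T)$ rate replace its update rule (Table 1).

Anonymous (2026) intervenes only at the start. That paper observes that dominated actions add a common amount to the first regrets of the other actions, which it calls the *uniform-initialization bias*. Its method, IRR, scales the first positive regret down once and retains the $O(1/\sqrt T)$ bound.

We ask what such a one-time change can achieve. Can the right amount of bias, with no later intervention, give PCFR+ the rate $O(1/T)$? The difficulty is that prediction drains the accumulators, so a large initial regret need not stay large. We show that the initial scales can be balanced so that no accumulator relevant to equilibrium ever runs out.

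The paper makes three contributions.

- We give a game in which PCFR+ converges linearly, while IRR removes enough bias to make the last iterate cycle (Section 3).
- We prove that suitable initial scales alone give the $O(1/T)$ rate and last-iterate convergence to the equilibrium set (Theorems 1 and 2). In particular, two dominated actions repair zero-initialized PCFR+ on any matrix game (Corollary 1).
- We give an explicit rule that supplies the bias in finitely many installments (Section 4). It covers every extensive-form game under both schedules (Theorem 3), without the full-reach assumption of Zhang et al. (2025) and Sullins & Kash (2026).

**Table 1:** Average-iterate guarantees. A player has *full reach* if one of her equilibrium strategies reaches all of her information sets. Section 6 gives the references.

| Method | Change to PCFR+ | Games | Updates | Rate |
|---|---|---|---|---|
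| IRR-PCFR+ | one reduction | all | simultaneous | $T^{-1/2}$ |
| Stable PRM+ | restarts | matrix | simultaneous | $T^{-3/4}$ |
| Smooth PRM+ | different projection | matrix | simultaneous | $T^{-1}$ |
| HPRM+ | halved prediction | matrix | alternating | $T^{-1}$ |
| IR-PCFR+ | shift in every round | full reach for both players | both | $T^{-1}$ |
| Theorem 2 | initial scales only | all | simultaneous | $T^{-1}$ |
| Theorem 2 | initial scales only | full reach for one player | alternating | $T^{-1}$ |
| Theorem 3 | finitely many injections | all | both | $T^{-1}$ |

## 2 Preliminaries

Games are finite, two-player and zero-sum, with perfect recall. Player 1's terminal losses lie in $[0,1]$, except where we explicitly append dominated actions. In sequence form, the game is $\min_{\dot x}\max_{\dot y}\dot x^\top A\dot y$. The exploitability $e(z)$ of a profile $z=(\dot x,\dot y)$ is half its duality gap.

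The players' information sets form nonempty sets $\mathcal J_1$ and $\mathcal J_2$. Information set $j$ has $n_j\le n$ actions and local strategy $x_j^t$. Its owner's contribution to its reach probability is $\pi_j^t$, so the block of $z^t$ at $j$ is $z_j^t=\pi_j^tx_j^t$. A *root* is an information set that no action of its owner precedes. Unmarked norms are Euclidean.

Let $\iota=0$ for simultaneous updates and $\iota=1$ for alternating updates. For player 1, the counterfactual loss is

$$\ell_j^t[a]=(A\dot y^t)[ja]+\sum_{i\text{ child of }(j,a)}\langle x_i^t,\ell_i^t\rangle .$$

For player 2, replace $A\dot y^t$ by $-A^\top\dot x^{t+\iota}$. The instantaneous regret is $r_j^t=\langle x_j^t,\ell_j^t\rangle\mathbf 1-\ell_j^t$, and $\|r_j^t\|_\infty\le1$. Telescoping over the tree gives, for all sequence-form strategies $u$ and $v$,

$$\sum_{j\in\mathcal J_1}\langle u_j,r_j^t\rangle=(\dot x^t-u)^\top A\dot y^t,\qquad \sum_{j\in\mathcal J_2}\langle v_j,r_j^t\rangle=(\dot x^{t+\iota})^\top A(v-\dot y^t).\tag{1}$$

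PCFR+ runs predictive regret matching+ (PRM+) at each $j$, with first prediction $r_j^0=0$:

$$\tilde R_j^t=[R_j^{t-1}+r_j^{t-1}]^+,\qquad x_j^t=\tilde R_j^t/\|\tilde R_j^t\|_1,\qquad R_j^t=[R_j^{t-1}+r_j^t]^+.\tag{2}$$

The default start is $R_j^0=0$, and a zero readout gives the uniform strategy.

IRR multiplies the first regret $r$ with a positive entry by $s=\|[\langle\sigma,\ell\rangle\mathbf 1-\ell]^+\|_1/\|[r]^+\|_1$. Here $\ell$ is that round's loss, and $\sigma$ mixes the next strategy and the uniform one with weights $\lambda$ and $1-\lambda$.

Let $\bar z^T$ be the average of $z^1,\dots,z^T$ with positive non-decreasing weights $w_t$. A run is **$C$-fast** if, for all such weights and all $T$,

$$e(\bar z^T)\le \frac{C\,w_T}{\sum_{t\le T}w_t},\qquad\text{and}\qquad \sum_{t=1}^\infty e(z^t)^2<\infty .$$

It is **fast** if this holds for some finite $C$. For $w_t=t^\gamma$, the first bound is at most $(\gamma+1)C/T$. The second implies that the last iterate approaches the equilibrium set.

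## 3 The bias as a stabilizer

### 3.1 A game in which reduction causes cycling

Append a strictly dominated action for each player to rock–paper–scissors:

$$A=\begin{pmatrix}P&-f\\f^\top&0\end{pmatrix},\quad P=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\quad f=M\mathbf 1+\tfrac1{10}(1,-1,0).$$

**Proposition 1.** *For every $\lambda\in(0,1)$ there is $M>4$ such that, under simultaneous updates, the last iterate of PCFR+ converges linearly to the equilibrium, while that of IRR-PCFR+ approaches a six-cycle that avoids it.*

The bias $b$ acts here as an inverse step size. PCFR+ starts with $b=M/4>1$, and IRR lowers it to the stability boundary $b=1$. The value of $M$ is tuned to $\lambda$. Appendix D gives the calculation.

### 3.2 Why a large bias is not obviously enough

Symmetry conserves the bias in this example. In general, a round of (2) without clipping satisfies

$$\|R^t\|^2-\|R^{t-1}\|^2=\|r^t-r^{t-1}\|^2-\|r^{t-1}\|^2 .$$

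Accurate predictions therefore consume the accumulator. A larger bias also slows learning, which leaves more rounds in which to consume it. Taking the bias large does not by itself close a stability argument.

## 4 Initial regret inflation

**Construction.** Fix nonzero vectors $p_j\ge0$, set $R_j^0=s_jp_j$, and run (2) forever. The choice $p_j=\mathbf 1$ is pure uniform-initialization bias: play starts uniform, and only one scalar is chosen per information set. Taking $p_j$ to be the first positive regret gives IRR's rescaling with factors allowed to exceed one.

**Why do good scales exist?** Divide a fixed budget of bias between the players of a matrix game. A player who receives almost nothing is the first to run low. If every division failed, continuity would give a division at which both run low together. The zero-sum structure rules this out, because the sum of the two accumulators' inner products with an equilibrium essentially cannot decrease. In a game tree, Brouwer's theorem extends this argument to many accumulators.

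**Paying in installments.** This argument does not identify the scales. Algorithm 1 instead adds bias on demand. An information set must be both depleted and sufficiently visited to receive an *injection*.

**Algorithm 1** PCFR+ with bias injections and parameter $F$.

> Initialize $R_j^0=2F\mathbf 1$ and a counter $c_j=0$ at every $j$.
>
> After updating a player's accumulators in round $t$, visit her information sets from the roots downward:
>
> 1. Compute $\pi_j^{t+1}$ from the new strategies above $j$.
> 2. If $\|R_j^t\|<F$, add $(\pi_j^{t+1})^2$ to $c_j$.
> 3. If $c_j\ge1$, add $2F\mathbf 1$ to the accumulator, and set the stored prediction and $c_j$ to zero.
> 4. Read out $x_j^{t+1}$ as in (2).

## 5 Theoretical guarantees

We treat matrix games first, then game trees, and then state the single-learner bound needed for trees. The proofs are in Appendices A–C.

### 5.1 Matrix games

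**Theorem 1 (Matrix games).** *There is an absolute constant $c$ such that the following hold for every matrix game, either schedule, and every $F\ge cn^{3/2}$.*

*(a) There are $b_1,b_2>0$ with $b_1+b_2=8F$ such that PCFR+ started from $R_j^0=b_j\mathbf 1$ is $O(\sqrt nF)$-fast.*

*(b) Algorithm 1 makes at most $6\sqrt n$ injections over its infinite run and is $O(\sqrt nF)$-fast.*

The hidden constants are absolute. Choosing $F=cn^{3/2}$ gives the uniform average exploitability $O(n^2/T)$, with no condition number.

**Corollary 1 (Repair by dominated actions).** *For every matrix game and either schedule, one can append one strictly dominated action per player so that standard, zero-initialized PCFR+ is fast on the enlarged game.*

### 5.2 Extensive-form games

Call $a$ an *equilibrium action* at $j$ if $z[ja]>0$ for some equilibrium $z$. The *core* $\mathcal C$ consists of the information sets that have an equilibrium action. Directions $(p_j)$ are *admissible* if, at each non-root $j\in\mathcal C$, the vector $p_j$ is positive on some equilibrium action. The choice $p_j=\mathbf 1$ is always admissible, and in matrix games every choice is.

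**Theorem 2 (One inflation suffices).** *Fix a game and admissible directions. Suppose that updates are simultaneous, or that they alternate and $\mathcal C$ contains $\mathcal J_1$ or $\mathcal J_2$. Then there are factors $s_j$, greater than one on $\mathcal C$ and equal to one elsewhere, such that PCFR+ started from $R_j^0=s_jp_j$ is fast.*

**Corollary 2 (Rescaling the first regret).** *Under the same condition on updates, suppose that the vectors $[r_j^1]^+$ of zero-initialized PCFR+ are nonzero and admissible. Then replacing IRR's factors by suitable factors $s_j\ge1$ makes the run fast.*

Installments remove the condition on updates, and the algorithm need not know the core.

**Theorem 3 (Finitely many injections).** *For every game and either schedule there is $F_0$ such that, for all $F\ge F_0$, Algorithm 1 is $O(F)$-fast and makes $O(F/\log F)$ injections over its infinite run. Only $O(1)$ of them occur in the core. The constants depend only on the game.*

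After the last injection, the run is exactly PCFR+.

### 5.3 A path-length bound at every scale

Accumulators outside the core may shrink to zero, so strategies there can jump. The next result shows that the values they pass up the tree remain controlled.

**Theorem 4 (Path length of PRM+).** *Run PRM+ on at most $n$ actions from any nonzero $R^0\ge0$, against arbitrary losses with $\max_a\ell^t[a]-\min_a\ell^t[a]\le1$. For a constant $C_n$ depending only on $n$,*

$$\sum_{t=1}^T\|r^t-r^{t-1}\|^2\le C_n\Big(\log(2+\|R^0\|)+\sum_{t=1}^{T-1}\|\ell^{t+1}-\ell^t\|_\infty^2\Big).$$

The left side includes the effect of the learner's own movement. The bound requires no lower bound on the accumulator.

## 6 Related work

**Initialization.** The uniform-initialization bias and one-time rescaling are due to Anonymous (2026). Warm starting (Brown & Sandholm, 2016) initializes CFR from a precomputed strategy. Our results allow a uniform first strategy.

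**Stabilized regret matching.** Farina et al. (2023) trace instability to small accumulators and consider initial regrets proportional to $\mathbf 1$. Their Stable PRM+ restarts near the origin and is the direct ancestor of Algorithm 1. They prove $O(T^{1/4})$ regret for it and identify the restarts as an obstacle to constant social regret. Their Smooth PRM+ obtains constant social regret by changing the projection. Their extensive-form method uses $O(\log T)$ gradient evaluations per round. Chakrabarti et al. (2024) obtain $O(1/T)$ through approachability over the whole treeplex.

**Increasing regret and alternation.** Zhang et al. (2025) prevent the accumulator norm from decreasing by shifting each prediction. They analyze CFR by weighting information sets with their equilibrium reach, an idea we also use. Sullins & Kash (2026) extend this to previous-utility prediction and alternation, still assuming full reach. Li & Huang (2026) derive linear rates for that learner in matrix games, including the stability threshold $1/\sqrt3$ that appears in Appendix D. Nguyen et al. (2026) obtain $O(1/T)$ for alternating half prediction (HPRM+) and report that alternating PRM+ itself can fail on average. The extra term caused by alternation was identified by Burch et al. (2019).

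**Proof tools.** Lemma 1(b) is the standard optimistic mirror descent inequality (Rakhlin & Sridharan, 2013) with comparator zero. The covering step in Lemma 4 is a classical relative of the lemma of Knaster, Kuratowski & Mazurkiewicz (1929).

## 7 Conclusion

The scale of the first regret can determine whether PCFR+ converges. Reducing it can create a cycle, while a balanced inflation gives the $O(1/T)$ rate with the update rule unchanged. Finitely many injections give an explicit method for all games under both schedules.

The one-time results are existence statements, and we do not know whether every sufficiently large bias works. We also leave open one-time inflation under alternation when neither player has full reach. The extensive-form constants, including $F_0$, depend on the payoffs. We ran no experiments and make no claim about practical speed.

# Appendix

Appendix A studies one learner, and Appendix B couples the learners. Appendix C proves the convergence results. Appendix D verifies the example.

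## A One information set

Run (2) from a nonzero $R^0\ge0$. In this appendix, $O(\cdot)$ hides absolute constants. Write

$$N^t=\|R^t\|,\qquad \delta_t=\|r^t-r^{t-1}\|^2,\qquad g_t=\langle x^{t+1},r^t\rangle,\qquad h_t=\max_a r^t[a],$$

$$\mu_t=\|R^t-\tilde R^t\|^2+\|\tilde R^t-R^{t-1}\|^2 .$$

Directly from (2), we have $|N^t-N^{t-1}|\le\sqrt n$, $\ \|\tilde R^{t+1}\|_1\ge N^t-\sqrt n$, and $h_t^2\le\|R^t-R^{t-1}\|^2\le2\mu_t$.

**Lemma 1.** *For every $t\ge1$:*

*(a) $\tilde R^t\ne0$ and $\operatorname{supp}x^t\subseteq\operatorname{supp}R^{t-1}$.*

*(b) $(N^t)^2-(N^{t-1})^2\le2\delta_t-\mu_t$.*

*(c) $\|x^{t+1}-x^t\|_1^2\le8n(\mu_t+\mu_{t+1})/\|\tilde R^{t+1}\|_1^2$.*

*(d) $g_t\ge-\delta_t/(4\|\tilde R^{t+1}\|_1)$ and $g_t^2\le\delta_{t+1}$.*

*Proof.* (a) The claim holds at $t=1$. Suppose it holds at $t$. Since $\langle x^t,r^t\rangle=0$, some $a\in\operatorname{supp}x^t$ has $r^t[a]\ge0$, and then $\tilde R^{t+1}[a]\ge R^{t-1}[a]>0$. For any action with $R^t[a]=0$, we have $r^t[a]\le0$ and hence $\tilde R^{t+1}[a]=0$.

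(b) Put $u=R^t-\tilde R^t$ and $v=\tilde R^t-R^{t-1}$. Since $\langle R^t,R^t-R^{t-1}-r^t\rangle=0$ and $\langle\tilde R^t,r^t\rangle=0$, the left side equals $2\langle u,r^t\rangle-\|u+v\|^2$. Projection onto the orthant gives $\langle u,r^{t-1}\rangle\le\langle u,v\rangle$ and $\|u\|^2\le\delta_t$. Hence $\langle u,r^t\rangle\le\delta_t+\langle u,v\rangle$, which proves (b).

(c) Normalization gives $\|x^{t+1}-x^t\|_1\le2\|\tilde R^{t+1}-\tilde R^t\|_1/\|\tilde R^{t+1}\|_1$. Inserting $R^t$ gives $\|\tilde R^{t+1}-\tilde R^t\|_1^2\le2n(\mu_t+\mu_{t+1})$.

(d) We have $\tilde R^{t+1}=[R^{t-1}+2r^t]^+$. With $\Delta=r^t-r^{t-1}$, coordinate $a$ of $\tilde R^{t+1}-\tilde R^t$ is therefore $\theta_a(r^t[a]+\Delta[a])$ for some $\theta_a\in[0,1]$. Its product with $r^t[a]$ is at least $-\Delta[a]^2/4$. These products sum to $\|\tilde R^{t+1}\|_1g_t$. The second claim follows from $g_t=\langle x^{t+1},r^t-r^{t+1}\rangle$. ∎

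**Proof of Theorem 4.** Let $\epsilon_t=2\|\ell^{t+1}-\ell^t\|_\infty$ and $V=\sum_{t<T}\epsilon_t^2$. The definition of regret gives $\|r^{t+1}-r^t\|_\infty\le|g_t|+\epsilon_t$. Thus

$$\delta_{t+1}\le2n(g_t^2+\epsilon_t^2),\qquad\text{and always }\delta_t\le4n.\tag{3}$$

*Step 1: the rounds before the norm becomes small.* Let $t_0$ be the first $t\in\{0,\dots,T\}$ with $N^t\le40n$, or $T$ if there is none. Put $E'=\sum_{t\le t_0}\delta_t$. For $1\le t\le t_0$ we have $N^t\ge N^{t-1}/2\ge1$. Lemma 1(b) and $\log y\le y-1$ give

$$\sum_{t=1}^{t_0}\frac{\mu_t}{(N^{t-1})^2}\le2\log(2+N^0)+\frac{2E'}{(40n)^2}.$$

For $t<t_0$ we have $\|\tilde R^{t+1}\|_1\ge N^t/2$ and $|g_t|\le\|x^{t+1}-x^t\|_1$. By Lemma 1(c), $\sum_{t<t_0}g_t^2$ is at most $160n$ times the displayed sum. Now (3) gives

$$E'\le4n+2nV+640n^2\log(2+N^0)+0.4E',$$

which bounds $E'$ as required.

If $t_0<T$, renumber the remaining rounds from one, so that $N^0\le40n$. Lemma 1 and (3) still hold. For these rounds let $E=\sum_t\delta_t$ and $Z=1+(N^0)^2+E+V$. Lemma 1(b) gives $\sum_t\mu_t\le2Z$.

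*Step 2: the worst supported action.* Put

$$d^t=\ell^t-\min_a\ell^t[a]\,\mathbf 1,\qquad D_t=\max\{d^t[a]:R^{t-1}[a]>0\}\le1 .$$

Then $r^t=h_t\mathbf 1-d^t$ and $\|d^{t+1}-d^t\|_\infty\le\epsilon_t$. By Lemma 1(a), $h_t=\langle x^t,d^t\rangle\le D_t$.

Suppose $R^t[a]>0$. Either $R^{t-1}[a]>0$ or $d^t[a]<h_t$, so $d^t[a]\le D_t$. Also $d^t[a]=h_t-(R^t[a]-R^{t-1}[a])\le2\sqrt{2\mu_t}$. Consequently,

$$D_{t+1}\le D_t+\epsilon_t,\qquad \sum_tD_t^2=O(Z),\tag{4}$$

and both $x^t$ and $x^{t+1}$ are supported where $d^t\le D_t$.

*Step 3: heavy rounds.* Fix $L\ge2$. Call $t<T$ *heavy* if $\|R^t\|_\infty>LD_t$, and *light* otherwise. In a heavy round, $\|\tilde R^{t+1}\|_1\ge(L-1)D_t$. Since $|g_t|\le D_t\|x^{t+1}-x^t\|_1$, Lemma 1(c) gives $|g_t|=O(\sqrt{n(\mu_t+\mu_{t+1})}/L)$. By Cauchy–Schwarz,

$$\sum_{t\text{ heavy}}D_t|g_t|=O(\sqrt n\,Z/L).\tag{5}$$

*Step 4: light rounds.* Define

$$U_t=\min_a\big\{[LD_t-R^{t-1}[a]]^++L^2d^t[a]\big\}.$$

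An action with $d^t[a]=0$ shows that $0\le U_t\le LD_t$. A minimizer $a$ therefore has $d^t[a]\le D_t/L$, and so $R^t[a]\ge R^{t-1}[a]+h_t-D_t/L$. In a light round we also have $R^t[a]\le LD_t$. Using this action in $U_{t+1}$ gives

$$U_{t+1}\le U_t+D_t/L-h_t\,\mathbb 1[t\text{ light}]+2L^2\epsilon_t .$$

By (4), $D_{t+1}U_{t+1}\le D_tU_{t+1}+L\epsilon_tD_{t+1}$. Multiply the display by $D_t$, telescope, and use $D_1U_1\le L$ to get

$$\sum_{t\text{ light}}D_th_t=O\big(L+Z/L+L^2\sqrt{VZ}\big).\tag{6}$$

*Step 5: combine the bounds.* Let $h_t'=h_t-g_t=\langle x^{t+1},d^t\rangle$. Then $0\le h_t'\le D_t$ and $|h_t'-h_{t+1}|\le\epsilon_t$. Hence

$$g_t^2\le|h_t^2-h_t'^2|=2[h_t^2-h_t'^2]^++h_t'^2-h_t^2\le4D_t[g_t]^++h_{t+1}^2-h_t^2+2D_t\epsilon_t .$$

Sum this inequality, using (5) in heavy rounds and $[g_t]^+\le h_t$ with (6) in light rounds. By (3),

$$E=O\big(nL+n^{3/2}Z/L+nL^2\sqrt{VZ}\big).$$

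Take $L$ to be a sufficiently large multiple of $n^{3/2}$. Young's inequality then gives $E\le Z/2+C_n'(1+V)$. Since $N^0\le40n$, rearranging completes the proof. ∎

## B Estimates for self-play

**An equilibrium of maximal support.** Equilibria are the primal–dual optimal pairs of the sequence-form linear program (von Stengel, 1996). Every linear program with an optimum has an optimal pair in which each nonnegative variable or its complementary slack is positive (Goldman & Tucker, 1956). Let $z^*=(\dot x^*,\dot y^*)$ come from such a pair.

For any profile $z$, the quantity $\dot x^\top A\dot y^*-\dot x^{*\top}A\dot y$ is the inner product of $z$ with the slack vector. So, for some $\rho>0$,

$$\dot x^\top A\dot y^*-\dot x^{*\top}A\dot y\ \ge\ \rho\sum_{ja:\,z^*[ja]=0}z[ja].\tag{7}$$

The left side vanishes at every equilibrium. Thus $z^*$ is positive exactly on the equilibrium actions, and its reach $\pi_j^*$ is positive exactly on $\mathcal C$. Define

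$$\omega_t=\sum_{j\in\mathcal C}\ \sum_{a:\,z^*[ja]=0}z^t[ja].$$

The path to any $j\notin\mathcal C$ uses one of these sequences, so $\pi_j^t\le\omega_t$ for such $j$.

**Notation.** Consider either PCFR+ from nonzero accumulators or Algorithm 1. Fix $F\ge2\sqrt n$ and a horizon $T$. The norm $N_j^t$ is measured before any injection following round $t$. A step $1\le t<T$ is *low* at $j$ if $N_j^t<F$. Injections occur only at low steps.

The $k_j$ injections at $j$ before round $T$ divide its run into $k_j+1$ *segments*, each a run of the kind studied in Appendix A. Let $B_j$ be the sum of their squared starting norms, and let $E_j$ be the sum of all their $\delta_t$. Put

$$Q_j=\sum_{t\text{ low at }j}(\pi_j^{t+1})^2,\qquad Y_j=\sum_{t<T}(\pi_j^{t+1})^2\|x_j^{t+1}-x_j^t\|_1^2,$$

$$\Omega=\sum_{t\le T}\omega_t,\qquad \Xi=\sum_{t\le T}\big[(\dot x^{t+\iota}-\dot x^t)^\top A\dot y^t\big]^+,\qquad \Lambda=\sum_j\langle z_j^*,R_j^0\rangle .$$

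The symbols $k,B,E,Q,Y$ denote totals over $j$, and $Y_{-j}$ is the total over the opponent's information sets. From now on, hidden constants may depend on the game and on fixed directions $p_j$, but never on $F$ or $T$.

Telescoping a product of action probabilities gives

$$|z^{t+1}[ja]-z^t[ja]|\le\sum_{i\preceq j}\pi_i^{t+1}\|x_i^{t+1}-x_i^t\|_1,\tag{8}$$

where $i$ ranges over $j$ and its owner's information sets above it.

**Lemma 2.** *The following bounds hold, the last provided that every segment starts with norm at most $F^2$:*

$$Y_j\le4Q_j+64n(B_j+2E_j)/F^2,\tag{9}$$

$$\Xi\le1+\frac E{2F}+\sum_{j\in\mathcal J_1}\sum_{t\text{ low at }j}\pi_j^{t+1}|g_{j,t}|\le1+\frac E{2F}+\sum_{j\in\mathcal J_1}\sqrt{Q_j(E_j+k_j)},\tag{10}$$

$$\Lambda+\rho\,\Omega+2F\sum_j\pi_j^*k_j\le\sum_{j\in\mathcal C}N_j^T+\Xi+1,\tag{11}$$

$$E_j=O\big((k+1)\log F+Y_{-j}\big).\tag{12}$$

*Proof.* At a step that is not low, $\|\tilde R_j^{t+1}\|_1\ge F/2$. Lemma 1(b) gives $\sum_t\mu_{j,t}\le B_j+2E_j$. Lemma 1(c) now yields (9), since low steps contribute at most $4Q_j$.

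For (10), only $\iota=1$ needs proof. By (1), $(\dot x^{t+1}-\dot x^t)^\top A\dot y^t=-\sum_{j\in\mathcal J_1}\pi_j^{t+1}g_{j,t}$. Round $T$ contributes at most one. Use the first part of Lemma 1(d) at steps that are not low. At low steps, use Cauchy–Schwarz and the second part, with $|g_{j,t}|\le1$ at injections.

For (11), add the identities (1) at $(u,v)=z^*$:

$$\sum_j\langle z_j^*,r_j^t\rangle=(\dot x^{t+\iota})^\top A\dot y^*-\dot x^{*\top}A\dot y^t-(\dot x^{t+\iota}-\dot x^t)^\top A\dot y^t .$$

Replacing $\dot x^{t+\iota}$ by $\dot x^t$ in the first term changes its sum over $t$ by at most one. By (7), the total is at least $\rho\Omega-\Xi-1$. Finally, $R_j^T\ge R_j^0+\sum_tr_j^t+2Fk_j\mathbf 1$ entrywise, and $\sum_j\langle z_j^*,R_j^T\rangle\le\sum_{j\in\mathcal C}N_j^T$.

For (12), note that $\langle x_i^t,\ell_i^t\rangle=\ell_i^t[a']+r_i^t[a']$ for any fixed action $a'$. Substituting recursively writes $\ell_j^t[a]$ as a fixed linear function of the opponent's sequence-form strategy and the regrets at information sets strictly below $j$. By (8),

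$$\sum_{t<T}\|\ell_j^{t+1}-\ell_j^t\|_\infty^2=O\Big(1+Y_{-j}+\sum_{i\succ j}(E_i+k_i)\Big).$$

The constant term covers $\dot x^{T+1}-\dot x^T$ under alternation. Apply Theorem 4 to each segment and induct upward from the leaves. ∎

**Lemma 3.** *If $k,E,Y,\Xi$ stay bounded as $T\to\infty$, the run is $C$-fast with $C=1+\sup_T(\Xi+\sum_jN_j^T)<\infty$.*

*Proof.* There are finitely many segments, so $B$ is bounded, and Lemma 1(b) bounds the norms. For any profile $z=(u,v)$, equation (1) gives

$$(\dot x^{t+\iota})^\top Av-u^\top A\dot y^t=\sum_j\langle z_j,r_j^t\rangle+(\dot x^{t+\iota}-\dot x^t)^\top A\dot y^t .$$

Since $r_j^t\le R_j^t-R_j^{t-1}$ and accumulators are nonnegative, summation by parts gives $\sum_tw_tr_j^t\le w_TR_j^T$. The weighted sum of the last term is at most $w_T\Xi$. Payoffs lie in $[0,1]$, so replacing $\dot x^{t+\iota}$ by $\dot x^t$ on the left costs at most $w_T$, again by summation by parts. Maximizing over $z$ proves the average bound.

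The same identity gives $2e(z^t)\le\sum_jh_{j,t}+O(\|\dot x^{t+1}-\dot x^t\|_1)$. These terms are square-summable, by $h_{j,t}^2\le2\mu_{j,t}$ and by (8). ∎

## C Proofs of the convergence results

For a run without injections, call a horizon $T\ge0$ *safe* if $N_j^t\ge F$ for all $j\in\mathcal C$ and $0\le t\le T$.

**Lemma 4 (Selecting the scales).** *Let $\Sigma$ be a simplex whose facets $\Sigma_j$ are indexed by $\mathcal C$. Let the initial accumulators be nonzero and depend continuously on a point of $\Sigma$. For $j\in\mathcal C$, assume $N_j^0\ge F$ on $\Sigma$ and $N_j^0\le2F$ on $\Sigma_j$. Suppose that, at every point, every safe horizon satisfies*

$$E\le F^2\qquad\text{and}\qquad\max_{j\in\mathcal C}N_j^T>3F .$$

*Then at some point of $\Sigma$ all horizons are safe.*

*Proof.* Readouts never vanish, by Lemma 1(a), so each $N_j^t$ is continuous on $\Sigma$. The sets on which $T$ is safe are therefore compact and nested. If the conclusion fails, some horizon $H$ is unsafe everywhere.

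Let $G_j$ be the set of points having a safe horizon $t\le H$ with $N_j^t\le2F$. It is closed and contains $\Sigma_j$. These sets cover $\Sigma$, because at the last safe horizon some core norm is at most $F+\sqrt n$.

We claim that the $G_j$ have a common point. Otherwise, order $\mathcal C$ cyclically and use barycentric coordinates with $\Sigma_j=\{\xi:\xi_j=0\}$. The map

$$\phi(\xi)_{j+1}=\frac{\operatorname{dist}(\xi,G_j)}{\sum_i\operatorname{dist}(\xi,G_i)}$$

is then a continuous self-map of $\Sigma$. By Brouwer's theorem it has a fixed point $\xi$, which lies in some $G_j$. This forces $\xi_{j+1}=0$ and hence $\xi\in G_{j+1}$. Continuing around the cycle makes every coordinate zero, which is impossible.

At a common point, choose a witnessing horizon for each $j$, and let $T$ be the largest. It is safe. Lemma 1(b) gives $(N_j^T)^2\le4F^2+2E\le6F^2$ for every $j\in\mathcal C$, contradicting the hypothesis. ∎

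**Proof of Theorem 1.** Constants in this proof are absolute. Here $\mathcal C=\{1,2\}$ and all reaches equal one. Each regret coordinate is $O(1)$-Lipschitz in the two strategies in the $\ell_1$ norm, so $E=O(n(k+1+Y))$. Insert (9) and absorb the term $O(n^2E/F^2)$ by taking $c$ large. This gives

$$E=O\big(n(k+1+Q)+n^2B/F^2\big).\tag{13}$$

(a) Let $\Sigma=\{b:b_1+b_2=8F,\ b_j\ge1.5F/\sqrt{n_j}\}$. For use in Corollary 1, we allow $R_j^0=b_j\mathbf 1+o_j(b)$ with any continuous offsets satisfying $\|o_j\|_\infty\le1$. The conditions of Lemma 4 on initial norms hold because $\sqrt n\le F/2$.

At a safe horizon, $k=Q=0$ and $B=O(nF^2)$. By (13), $E=O(n^3)\le F^2$ for large $c$. By (10), $\Xi\le1+F/2$. Since $\Lambda\ge8F-2$, inequality (11) gives

$$N_1^T+N_2^T\ge7.5F-4>6F .$$

Lemma 4 provides a point at which all horizons are safe. There $Y$ is bounded by (9), and $N_j^T=O(\sqrt nF)$ by Lemma 1(b). Lemma 3 completes the proof.

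(b) Every low step causes an injection, so $Q=k$. Every segment starts with norm at most $3\sqrt nF$. By (13), $E=O(n^3(k+2))\le F^2(k+2)/100$ for large $c$. We also have $N_j^T\le3\sqrt nF+\sqrt{2E}$ and, by (10), $\Xi\le1+E/(2F)+k$. Since $\Lambda=4F$, inequality (11) gives

$$2F(k+2)\le6\sqrt nF+2\sqrt{2E}+\frac E{2F}+k+2\le6\sqrt nF+F(k+2).$$

Thus $k+2\le6\sqrt n$ at every horizon. The norms and $\Xi$ are $O(\sqrt nF)$, and $Y$ is bounded by (9). Apply Lemma 3. ∎

**Proof of Corollary 1.** For $b\in\Sigma$ as above, append a zero row and a zero column to $A$. Add $(n_1+1)b_1$ to the new row, and subtract $(n_2+1)b_2$ from the new column. Since $b_j>1$, both new actions are strictly dominated.

In round one, player $j$'s regrets on her original actions are $b_j\mathbf 1+o_j(b)$. The offset is her regret in the zero-padded matrix, so it is continuous in $b$ and has entries in $[-1,1]$. Her new action has negative regret in that round and all later rounds, and is never played again.

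The second readout is $2R_j^1$, which gives the same strategy as $R_j^1$ with zero prediction. From round two onward, the run is therefore the one analyzed in Theorem 1(a). Choose $b$ as there. Profiles on the original actions have the same exploitability in both games. By convexity of $e$, prepending one round to a fast run leaves it fast. ∎

**Proof of Theorem 2.** Let $c_0>0$ be the minimum of $\rho/(16n)$ and all the positive numbers $\langle z_j^*,p_j\rangle/\|p_j\|$. Fix $\kappa>\max\{6,4|\mathcal C|/c_0\}$, and then take $F$ sufficiently large. Let

$$\Sigma=\Big\{(K_j)_{j\in\mathcal C}:K_j\ge2F,\ \sum_jK_j=\kappa|\mathcal C|F\Big\}.$$

Start from $R_j^0=K_jp_j/\|p_j\|$ on the core and from $p_j$ elsewhere. We verify the hypotheses of Lemma 4 at an arbitrary point and safe horizon.

*Step 1: bound the prediction error.* We have $k=0$ and $B=O(F^2)$. Also $Q_j=0$ on the core and $Q_j\le\Omega$ elsewhere. Equations (9) and (12), after absorbing $O(E/F^2)$, give $E=O(\log F+\Omega)$.

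Under simultaneous updates, $\Xi=0$. If $\mathcal J_1\subseteq\mathcal C$, the last sum in (10) vanishes. If $\mathcal J_2\subseteq\mathcal C$, then (9) and (12) give $E_j=O(\log F+\Omega/F^2)$ for $j\in\mathcal J_1$, so that sum is $O(\sqrt{\Omega\log F}+\Omega/F)$. In all three cases, $\Xi\le\rho\Omega/2+O(\log F)$ for large $F$. Hence (11) becomes

$$\Lambda+\rho\,\Omega/2\le\sum_{j\in\mathcal C}N_j^T+O(\log F).\tag{14}$$

By Lemma 1(b), the right side is $O(F+\sqrt\Omega)$. It follows that $\Omega,E,Y,\Xi$ are all $O(F)$. In particular, $E\le F^2$.

*Step 2: the core norms cannot all be small.* Suppose they are all at most $3F$. Then the right side of (14) is at most $4|\mathcal C|F$. Choose $j\in\mathcal C$ with $K_j\ge\kappa F$. If $\langle z_j^*,p_j\rangle>0$, then $\Lambda\ge c_0K_j$.

Otherwise $j$ is a root, by admissibility, and $R_j^0$ is supported on non-equilibrium actions. Since $N_j^T\le K_j/2$, we have $T\ge K_j/(2\sqrt n)$. For $t\le K_j/(4n)$,

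$$\|\tilde R_j^t-R_j^0\|_1\le nt\le K_j/4,\qquad\text{while}\qquad\|R_j^0\|_1\ge K_j .$$

So $\omega_t\ge3/4$ in those rounds. For large $F$ this gives $\Omega\ge K_j/(8n)$, and hence $\rho\Omega/2\ge c_0K_j$.

In both cases the left side of (14) is at least $c_0\kappa F>4|\mathcal C|F$, a contradiction.

Lemma 4 now gives a point at which the bounds of Step 1 hold for all $T$. Lemma 3 shows that this run is fast. Its core factors $K_j/\|p_j\|$ exceed one for large $F$. ∎

**Proof of Corollary 2.** Rescaling does not change the strategies of rounds one and two. The vectors $p_j=[r_j^1]^+$ are therefore independent of the factors, under either schedule. After rescaling, $R_j^1=s_jp_j$ and $\tilde R_j^2=2s_jp_j$. From round two onward, the run is that of Theorem 2. ∎

**Proof of Theorem 3.** Take $F$ large, and write $X=\log F$ and $k_{\mathcal C}=\sum_{j\in\mathcal C}k_j$.

*Step 1: bound the cost of injections.* Every segment starts with norm at most $3\sqrt nF$, and the counter rule gives $Q_j\le2k_j+1$. Equations (9), (12) and (10), after absorbing $O(E/F^2)$, give

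$$Y_j=O(k_j+1+E_j/F^2),\qquad E=O((k+1)X),\qquad \Xi=O\big((k+1)\sqrt X\big).\tag{15}$$

Lemma 1(b) on the current segment gives $N_j^T\le3\sqrt nF+\sqrt{2E}$. Since $\pi_j^*>0$ on the core, (11) yields

$$Fk_{\mathcal C}+\Omega=O\big(F+(k+1)\sqrt X\big).\tag{16}$$

*Step 2: count injections outside the core.* Fix $j\notin\mathcal C$ and a segment that ends in an injection. It lasts at least $F$ rounds, because every coordinate starts at $2F$ or more and falls by at most one per round. Let $I$ be its set of rounds shifted forward by one. These intervals are disjoint subsets of $\{2,\dots,T\}$. The counter rule and $\pi_j^t\le\omega_t$ give $\sum_{t\in I}\omega_t^2\ge1$.

At most $\Omega/X$ of the intervals have $\sum_I\omega_t\ge X$. In any other interval, $\max_I\omega_t>1/X$. Take a subinterval of $\lceil2X^2\rceil\le F$ rounds containing this maximum. Its minimum is below $1/(2X)$. By Cauchy–Schwarz, the squared increments of $\omega_t$ within it sum to at least $1/(8X^4)$.

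Every information set above a core information set of the same player is in the core. So (8) and (15) give

$$\sum_{t<T}(\omega_{t+1}-\omega_t)^2=O\Big(\sum_{i\in\mathcal C}Y_i\Big)=O\big(k_{\mathcal C}+1+(k+1)X/F^2\big).$$

Count both kinds of interval, sum over $j$, and absorb the term $O((k+1)X^5/F^2)$. We obtain

$$k+1=O\big(\Omega/X+X^4(k_{\mathcal C}+1)\big).\tag{17}$$

*Step 3: close the bounds.* Substituting (17) into (16) gives

$$Fk_{\mathcal C}+\Omega=O\big(F+\Omega/\sqrt X+X^5(k_{\mathcal C}+1)\big).$$

For large $F$, this forces $k_{\mathcal C}=O(1)$ and $\Omega=O(F)$. Then (17) gives $k=O(F/\log F)$, and (15) gives $E,Y,\Xi=O(F)$. All norms are $O(F)$. None of these bounds depends on $T$, so Lemma 3 applies. ∎

## D The cycling example

**Proof of Proposition 1.** The matrix $A$ is skew-symmetric, so both players use the same strategy $x^t$, and $r^t=-Ax^t$. In particular, $r^1=(f/4,-3M/4)$. The fourth action is never played after round one.

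IRR's re-evaluated regret is negative on the fourth action. On the others it equals

$$\beta\mathbf 1+\tfrac1{40}(1,-1,0),\qquad \beta=\frac{(1-\lambda)M}4-\frac\lambda{600M}.$$

By continuity, some $M>4$ gives $\beta=1$, and then $s=4/M$. On the first three actions, both algorithms have $R^1=b(\mathbf 1+q^1)$ with $q^1=(1,-1,0)/(10M)$, so $\|q^1\|<1/28$. Here $b=M/4$ for PCFR+ and $b=1$ for IRR-PCFR+.

Write $R^t=b(\mathbf 1+q^t)$ and set $q^0=q^1$. Identify $\mathbf 1^\perp$ isometrically with $\mathbb C$ so that $-P$ acts as multiplication by $i\sqrt3$. Put $\alpha=1/(\sqrt3\,b)$. Until one of the three coordinates is clipped,

$$x^{t+1}=\tfrac13(\mathbf 1+2q^t-q^{t-1}),\qquad q^{t+1}=(1+2i\alpha)q^t-i\alpha q^{t-1}.$$

The characteristic roots are $\zeta_\pm=\frac12+i\alpha\pm\frac12\sqrt{1-4\alpha^2}$, labeled so that $|\zeta_-|\le|\zeta_+|$. If $\alpha<1/\sqrt3$, both lie strictly inside the unit circle. At $\alpha=1/\sqrt3$, we have $\zeta_+=e^{i\pi/3}$. In both cases $|\zeta_+\zeta_-|=\alpha$, so $|\zeta_-|\le\sqrt\alpha<0.76$.

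The identity $q^{t+1}-\zeta_+q^t=\zeta_-^t(1-\zeta_+)q^1$ now gives $|q^t|\le8|q^1|$. Hence $|q^t|<1$ and $|2q^t-q^{t-1}|<24/28$, so clipping never occurs.

For $b>1$, the sequence $q^t$ tends to zero linearly. For $b=1$, its $\zeta_+$ component is nonzero, because $q^1-\zeta_-q^0=(1-\zeta_-)q^1\ne0$. Since $2-\zeta_+^{-1}\ne0$, the played strategy approaches a six-cycle at positive distance from the unique equilibrium $(\frac13,\frac13,\frac13,0)$. ∎
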